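\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Network Convergence Theorem\\ with Complete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why would self-interested agents build a given network and keep it? How long must a punishment last to make them do so? Song and van der Schaar showed that, under complete information, any network that pays every agent a strictly positive amount is the limit of some equilibrium after every history, provided that agents are patient and see a sufficiently informative public signal. We give a short, self-contained proof of their theorem. We run an arbitrary deviation and the prescribed play on the same sequence of meetings, bound the difference in payoffs by counting periods, and take one expectation. The proof needs no continuation values, no one-step deviation principle and no limit in the discount factor. It also gives an explicit punishment length and an explicit cutoff for patience.
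\end{abstract}

\section{Introduction}

A network whose links require mutual consent can be destroyed in one period, but it must be rebuilt one random meeting at a time. This complicates the usual argument for cooperation. While the network is incomplete, an agent may earn much more, or much less, than she does once it is finished. She may therefore provoke a punishment in order to profit from the rebuilding, and she may do so repeatedly. Can a punishment of fixed length deter every such plan?

The Network Convergence Theorem of Song and van der Schaar \cite[Theorem 1]{SV} says that it can. Suppose that types are commonly known and that a network $\g$ gives every agent a strictly positive payoff. If agents are patient enough, and a public signal tells them when to cooperate and when to punish, then there is a Markov equilibrium in which the network converges to $\g$ after every history.

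The original proof works with the best and worst continuation values of cooperation, over finite and infinite horizons. A lemma states that the infinite-horizon values diverge as the discount factor $\gamma$ tends to $1$, while their difference stays bounded. It rests on estimating, date by date, the probability that $\g$ is unfinished, and summing the resulting series. The one-step deviation principle then reduces the problem to single deviations, and a limiting argument supplies the punishment length $K$ and the cutoff for $\gamma$.

In this paper we prove the same theorem, with the same signal and strategies, without these steps. We never evaluate a strategy. Instead, we compare two plays that share the same meetings, one in which an agent deviates as she likes and one in which she conforms. Each detected deviation costs her $K$ periods of isolation. Against this she can set at most two spells of network building, one in each play. Suppose that building takes $L$ periods on average, that $\g$ pays her at least $\varepsilon$, and that no network changes her payoff by more than $B$ relative to $\g$. Then she gains nothing in expectation as soon as
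\[
\varepsilon(\gamma+\gamma^2+\cdots+\gamma^K)\ \geq\ 2BL .
\]
The only probabilistic estimate needed is that $L$ is finite.

Section 2 discusses earlier work and Section 3 recalls the model. Section 4 contains the proof, followed by two examples and an extension on which the proof does not depend. Section 5 concludes.

\section{Literature Review}

Link formation by mutual consent was studied in a static setting by Jackson and Wolinsky \cite{JW}, and with random meetings and myopic agents by Watts \cite{Watts}. Dutta, Ghosal and Ray \cite{DGR} let agents value their entire discounted payoff stream, and found payoff structures for which no equilibrium in their sense sustains an efficient network. Song and van der Schaar \cite{SV} introduced a public signal and obtained the positive result treated here. The model, signal, strategies and theorem below are theirs, and theirs is the only earlier proof known to us.\footnote{Numbering and comparisons refer to the arXiv version dated August 31, 2015. We have not consulted the later journal version. Theorems 2 and 3 of \cite{SV}, on the connections model and on incomplete information, are separate results and are not treated here.}

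A second related literature concerns folk theorems. Punishment by reversion to a static equilibrium goes back to Friedman \cite{Friedman}, and punishments of finite length are familiar from Fudenberg and Maskin \cite{FM}. Dutta \cite{Dutta} and H\"orner et al.\ \cite{HSTV} describe the equilibrium payoffs of patient players in classes of stochastic games. We use none of these results.

Our tools are standard. Running two processes on the same randomness is the coupling method of probability theory. Measuring payoffs from their long-run level is common in dynamic programming (Blackwell \cite{Blackwell}), and an estimate of this kind appears in the proof of Proposition 4 of \cite{SV}. Accounting by cycles of deviation and punishment is used in repeated games, for instance by Halpern, Pass and Seeman \cite{HPS}. Our contribution is the pathwise inequality \eqref{eq:gain} below, which replaces both Lemma 1 of \cite{SV} and the one-step deviation principle.

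\section{Model}

\subsection{Network Topology}

There are $N\geq2$ agents, and hence $m=N(N-1)/2$ unordered pairs $ij$. A \textit{network} is a set of pairs, called its \textit{links}. An agent who belongs to no link is a \textit{singleton}.

\subsection{Dynamic Network Formation Game}

Play starts from a given network $\g(0)$. In each period $t=1,2,\ldots$, a pair $\phi(t)$ is selected uniformly at random, independently of the past. The pairs in $\g(t-1)\cup\{\phi(t)\}$ are \textit{available}. Simultaneously, each agent gives or withholds her consent to each available pair containing her. The network $\g(t)$ consists of the available pairs to which both members consent.

The \textit{formation history} is $\sigma(t)=\{\phi(\tau),\g(\tau)\}_{\tau=1}^t$. A \textit{monitoring structure} is a function $y$ on formation histories. When she acts in period $t$, an agent sees the public signal $y(\sigma(t-1))$, her own links, and the selected pair if she belongs to it.

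\subsection{Payoff Structure}

Types are fixed and commonly known, so we omit them from the notation. Agent $i$ receives $u_i(\h)\in\mathbb{R}$ in each period in which the network is $\h$, and she discounts by $\gamma\in(0,1)$. Singletons receive $0$. The functions $u_i$ are otherwise arbitrary; the component independence assumed in \cite{SV} is not needed.

\section{Network Convergence Theorem with Complete Information}

\subsection{Strategy, Equilibrium and Convergence}

A (pure, public) \textit{Markov strategy} of agent $i$ determines her consent to $ij$ from the identity of $j$, the current signal, whether $ij$ is selected, and whether $ij$ is already a link.

\begin{defn}[Equilibrium]
A profile of Markov strategies is an \textbf{equilibrium} if, after every history of public signals, each agent's strategy maximizes her expected discounted payoff against the strategies of the others.
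\end{defn}

We will verify optimality after every \textit{full} history, against deviations that may depend on the entire past. This implies optimality under any belief about what the agent has not observed.

\begin{defn}[Convergence]
The formation process \textbf{converges strongly} to $\g$ if, after every finite history, with probability one $\g(t)=\g$ for all sufficiently large $t$.
\end{defn}

\subsection{Informative Monitoring Structures}

Fix a network $\g$ and an integer $K\geq1$. The signal $y_{\g,K}$ announces whether the current period is one of \textit{cooperation} or of \textit{punishment}. Period $1$ is a cooperation period. If $t$ is a cooperation period and
\begin{equation}\label{eq:rule}
\g(t)=\g\cap\bigl(\g(t-1)\cup\{\phi(t)\}\bigr),
\end{equation}
then so is $t+1$. If $t$ is a cooperation period and \eqref{eq:rule} fails, we call $t$ a \textit{breach}. In that case $t+1,\ldots,t+K$ are punishment periods, and cooperation resumes at $t+K+1$ whatever happens in between.\footnote{In \cite[Section 4.2]{SV}, condition \eqref{eq:rule} is phrased as mutual consent to the links of $\g$ and to no others. As the strategies and the proof there require, this refers to available pairs, since consent to any other pair is impossible.}

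A monitoring structure $y$ is \textit{as informative as} $y_{\g,K}$ if $y_{\g,K}=\eta\circ y$ for some function $\eta$.

\subsection{Construction of Equilibrium Strategies}

We use the profile $\hat s_c$ of \cite{SV}. In a cooperation period, each agent consents exactly to those of her available pairs that belong to $\g$. In a punishment period, she consents to nothing. These are Markov strategies under any monitoring structure as informative as $y_{\g,K}$. If everyone follows them, there is no breach. If all but one agent follow them, the network is still empty in every punishment period, because a link needs two consents.

\subsection{The Network Convergence Theorem}

\begin{thm}[Song and van der Schaar]\label{thm:main}
Suppose that $u_i(\g)>0$ for every agent $i$. Then there are an integer $K$ and a number $\bar\gamma\in(0,1)$ with the following property. For every $\gamma\in[\bar\gamma,1)$ and every monitoring structure as informative as $y_{\g,K}$, the profile $\hat s_c$ is an equilibrium in which the formation process converges strongly to $\g$.
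\end{thm}

The formation history itself is as informative as every $y_{\g,K}$, so the theorem has the following special case.

\begin{cor}
If the formation history is public and $u_i(\g)>0$ for every $i$, then for all $\gamma$ close enough to $1$ there is an equilibrium in which the formation process converges strongly to $\g$.
\end{cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T_t$ be the least $n\geq1$ such that every link of $\g$ occurs among $\phi(t+1),\ldots,\phi(t+n)$. Its mean $L$ does not depend on $t$. The wait for any one link has mean $m$, and $T_t$ is at most the sum of these waits, so $L\leq m|\g|<\infty$. By \eqref{eq:rule},
\begin{equation}\label{eq:build}
\begin{gathered}
\text{if $t+1$ is a cooperation period, the network equals $\g$ from period $t+T_t$ on,}\\
\text{for as long as no breach has occurred after period $t$.}
\end{gathered}
\end{equation}
After any history, play under $\hat s_c$ has at most $K$ punishment periods and no further breach. Thus \eqref{eq:build} gives strong convergence.

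Put $\varepsilon=\min_i u_i(\g)$ and $B=\max_{i,\h}|u_i(\h)-u_i(\g)|$, so that $B\geq\varepsilon>0$. We show that $\hat s_c$ is an equilibrium whenever
\begin{equation}\label{eq:cond}
\varepsilon(\gamma+\cdots+\gamma^K)\geq 2BL.
\end{equation}
This suffices, because \eqref{eq:cond} holds for $K=\lceil 4BL/\varepsilon\rceil$ and all $\gamma\geq\bar\gamma=2^{-1/K}$.

Fix an agent $i$ and any history ending with the selection in some period $t_0$. Continue the game in two ways, with the \textit{same} future selections and with all other agents following $\hat s_c$. In the first play $i$ also follows $\hat s_c$, and the networks are $\g(t)$. In the second she uses an arbitrary strategy, and the networks are $\g'(t)$. Only the second play can have breaches. Before its first breach the two plays have the same signals and networks, since both are empty in punishment periods and both obey \eqref{eq:rule} in cooperation periods. From the date of that breach on, the first play is always in cooperation.

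Divide the time from the first breach on into \textit{episodes}. Each begins with a breach and ends just before the next one, or lasts forever if there is none. In a period $t$ of the episode that begins at $b$, agent $i$'s gain from deviating is
\[
\bigl[u_i(\g)-u_i(\g(t))\bigr]+\bigl[u_i(\g'(t))-u_i(\g)\bigr].
\]
Each bracket is at most $B$. We count the periods in which it can be positive.
\begin{itemize}
\item By \eqref{eq:build}, the first bracket is zero from period $b+T_b$ on. This leaves at most $T_b$ periods.
\item The second bracket is at most $-\varepsilon$ in the punishment periods $b+1,\ldots,b+K$, all of which lie in the episode. By \eqref{eq:build}, it is zero from period $b+K+T_{b+K}$ to the end of the episode. This leaves at most $T_{b+K}$ periods, including $b$ itself.
\end{itemize}
Since $\gamma^t\leq\gamma^b$ throughout the episode, summing over episodes gives
\begin{equation}\label{eq:gain}
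\begin{split}
&\sum_{t\geq t_0}\gamma^t\bigl[u_i(\g'(t))-u_i(\g(t))\bigr]\\
&\qquad\leq\sum_{b\geq t_0}\gamma^b\,\mathbf 1\{b\text{ is a breach}\}\,
\bigl[BT_b+BT_{b+K}-\varepsilon(\gamma+\cdots+\gamma^K)\bigr].
\end{split}
\end{equation}
As $\gamma<1$ and $L<\infty$, we may take expectations term by term. Whether $b$ is a breach is settled by the end of period $b$, whereas $T_b$ and $T_{b+K}$ depend only on later selections. So the last bracket is independent of the indicator, and its mean is $2BL-\varepsilon(\gamma+\cdots+\gamma^K)\leq0$. The deviation is therefore not profitable.
\end{proof}

Condition \eqref{eq:cond} can be checked directly in a given game. In particular, every $K>2BL/\varepsilon$ works once $\gamma$ is close enough to $1$.

\begin{exmp}
Consider the three-agent game of \cite{DGR} that serves as Example 1 in \cite{SV}. The triangle $\g$ pays each agent $v>0$, a one-link network pays each of the two linked agents $2v$, and all other payoffs are $0$. Here $\varepsilon=B=v$ and $L=1+\frac32+3=\frac{11}{2}$, so \eqref{eq:cond} reads $\gamma+\cdots+\gamma^K\geq11$. For $\gamma\geq0.97$ this holds whenever $K\geq14$. The sufficient range reported in \cite{SV} for $\gamma>0.97$ is $K\geq60$.
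\end{exmp}

The next example shows that, for the profile $\hat s_c$, the constant $2$ in the threshold $2BL/\varepsilon$ cannot be replaced by any constant below $1$.

\begin{exmp}
Let $\g$ be the complete network on $N\geq3$ agents, and let $B\geq\varepsilon>0$. Each agent receives $\varepsilon$ in $\g$, $0$ as a singleton, and $\varepsilon+B$ otherwise. Suppose that, once $\g$ has formed, agent $i$ cuts one link and then returns to $\hat s_c$. She gains $B$ at once and loses $\varepsilon$ in each of $K$ periods. The network then stays incomplete for $L-1$ further periods on average, of which she spends $N/2-1$ on average as a singleton. By dominated convergence, as $\gamma\to1$ her expected gain tends to
\[
B-K\varepsilon-\varepsilon(N/2-1)+B(L-N/2)\ \geq\ B(L-N)-K\varepsilon .
\]
Hence $\hat s_c$ is not an equilibrium for $\gamma$ near $1$ if $K<(1-N/L)BL/\varepsilon$. Since $L\geq m$, the ratio $N/L$ tends to $0$ as $N$ grows.
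\end{exmp}

\subsection{Robustness of Equilibrium}

The proof uses the meeting process only through the expected building time. It therefore also covers meetings that are neither uniform nor independent, as well as networks that leave some agents out.

\begin{prop}
Let $\g$ be a nonempty network in which every non-singleton receives at least $\varepsilon>0$, and define $B$ as above. Suppose that each selection is drawn from a distribution that depends only on earlier selections, and that $\E[T_t\mid\phi(1),\ldots,\phi(t)]\leq L<\infty$ after every finite sequence of selections. If \eqref{eq:cond} holds and the monitoring structure is as informative as $y_{\g,K}$, then $\hat s_c$ is an equilibrium in which the formation process converges strongly to $\g$.
\end{prop}

\begin{proof}
Each $T_t$ is almost surely finite, so convergence follows from \eqref{eq:build} as before. Nobody consents to a link with a singleton of $\g$, so such an agent cannot affect any network or signal. For every other agent, \eqref{eq:gain} holds unchanged. Given the play through period $b$, the conditional mean of $T_b$ is at most $L$, and by iterated expectations so is that of $T_{b+K}$. Every term on the right of \eqref{eq:gain} thus has nonpositive expectation.
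\end{proof}

For instance, if selections are independent and each link $ij\in\g$ is selected with probability $p_{ij}>0$ in every period, one may take $L=\sum_{ij\in\g}1/p_{ij}$.

\section{Conclusion}

Under complete information, the Network Convergence Theorem reduces to one comparison: a spell of punishment must outweigh two expected spells of building. Making this comparison along a common sequence of meetings handles all unilateral deviations at once. It also bears on a question raised at the end of \cite{SV}, namely how the meeting process affects the patience required. With strictly positive payoffs and a sufficiently informative signal, condition \eqref{eq:cond} gives a level of patience that suffices, and this level depends on the meeting process only through a bound on the expected building time.

\begin{thebibliography}{99}

\bibitem{Blackwell}
\textsc{Blackwell, D.} Discrete dynamic programming. \textit{Annals of Mathematical Statistics 33} (1962), 719--726.

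\bibitem{DGR}
\textsc{Dutta, B., Ghosal, S., and Ray, D.} Farsighted network formation. \textit{Journal of Economic Theory 122} (2005), 143--164.

\bibitem{Dutta}
\textsc{Dutta, P.~K.} A folk theorem for stochastic games. \textit{Journal of Economic Theory 66} (1995), 1--32.

\bibitem{Friedman}
\textsc{Friedman, J.~W.} A non-cooperative equilibrium for supergames. \textit{Review of Economic Studies 38} (1971), 1--12.

\bibitem{FM}
\textsc{Fudenberg, D., and Maskin, E.} The folk theorem in repeated games with discounting or with incomplete information. \textit{Econometrica 54} (1986), 533--554.

\bibitem{HPS}
\textsc{Halpern, J.~Y., Pass, R., and Seeman, L.} The truth behind the myth of the folk theorem. arXiv:1312.1017 (2013).

\bibitem{HSTV}
\textsc{H\"orner, J., Sugaya, T., Takahashi, S., and Vieille, N.} Recursive methods in discounted stochastic games: An algorithm for $\delta\to1$ and a folk theorem. \textit{Econometrica 79} (2011), 1277--1318.

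\bibitem{JW}
\textsc{Jackson, M.~O., and Wolinsky, A.} A strategic model of social and economic networks. \textit{Journal of Economic Theory 71} (1996), 44--74.

\bibitem{SV}
\textsc{Song, Y., and van der Schaar, M.} Dynamic network formation with foresighted agents. arXiv:1509.00126 (2015).

\bibitem{Watts}
\textsc{Watts, A.} A dynamic model of network formation. \textit{Games and Economic Behavior 34} (2001), 331--341.

\end{thebibliography}

\end{document}
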